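\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\hT{\widehat T}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Universality of randomly truncated stochastic algorithms\\
and the limits of local assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

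\begin{document}
\maketitle

\begin{abstract}
Randomly truncated stochastic algorithms can locate the zero of a function when
the variance of the noise is only known to be bounded on compact sets. We
determine what else can be computed under this local assumption, by giving a
necessary and sufficient condition for an arbitrary class of functions and an
arbitrary target. Random truncation turns out to be universal. Every solvable
problem is solved to any given accuracy with finitely many truncations, and
every polynomial rate reached by some algorithm is also reached with finitely
many truncations. On the other hand, no method can handle global minimization,
Gibbs measures, or convex minimization with an unattained infimum under local
assumptions. The obstruction persists without noise: no scheme based on
evaluations of the drift computes the invariant law, or the second moment at
time one, of every smooth ergodic diffusion.
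\end{abstract}

\section{Introduction}

Many numerical problems involve a function $u(x)=\E(U(x,Z))$ which is known only
through simulations of $U(x,Z)$. To find a zero of $u$, \citet{RM} introduced
the recursion
\begin{equation}\label{eq:rm}
  X_{n+1}=X_n-\gamma_{n+1}U(X_n,Z_{n+1}).
\end{equation}
Its classical analysis restricts the growth of $\E|U(x,Z)|^2$ at infinity.
\citet{CZ} proposed to run \eqref{eq:rm} in a compact set, and to start again in
a larger one after each exit. \citet{L08,L13} proved that this algorithm is
truncated finitely often, converges, and satisfies a central limit theorem, under
moment bounds which only have to hold on compact sets. For root finding, nothing
needs to be known about the growth of the noise.

It is natural to want such local assumptions throughout stochastic
approximation. Random truncations have been extended to Markovian noise
\citep{AMP}, and proximal methods allow arbitrary growth in convex problems
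having a minimizer \citep{AD}. Weakening growth conditions remains an active
subject \citep{MJ,AMW,Kov}. For other targets, the results known to us prescribe
the behaviour at infinity. This is the case for global minimization
\citep{GM,RRT} and for invariant laws of diffusions \citep{LP,Lem,Bre}. Two
questions therefore arise. For which problems can global assumptions be replaced
by local ones? And can some other device achieve more than random truncation?

We answer both questions, for all algorithms at once. A problem is solvable under
local assumptions if and only if, at each accuracy, its solution can be certified
by one of countably many closed conditions, each involving $u$ on a single ball.
Random truncations then solve it. Moreover, any algorithm with a polynomial rate
can be converted into one with the same rate and finitely many truncations. The
conversion runs the given algorithm in a ball, answers its queries outside the
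ball with invented data, and enlarges the ball when the output is found to depend
on the invention. We also show that several classical problems lie on the wrong
side of this boundary, so that their global assumptions cannot be removed by any
improvement of the methods.

The closest earlier work concerns i.i.d.\ observations. \citet{LS} characterized
the existence of consistent estimators. \citet{DP}, following \citet{Cov}, showed
that hypotheses about the mean of a random vector with a moment of order $p>1$
can be told apart exactly when they lie in disjoint $F_\sigma$ sets. We borrow
their use of Baire's theorem, and our Lemma~\ref{lem:lock} is a statistical
analogue of the locking sequences of \citet{BB}. Shifting a mean by a rare large
value goes back to \citet{BS}, and diagonal constructions of bad distributions to
\citet{Dev} among others. For diffusions, \citet{HJK} proved that the moments of
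the Euler scheme may diverge, and \citet{JMY} that strong approximation may be
arbitrarily slow. Our negative results exclude convergence itself, for every
scheme.

Section~\ref{sec:main} sets up the framework. The characterization and the
universality of truncations are Theorems~\ref{thm:char} and~\ref{thm:rate}, and
the impossibility results are Theorems~\ref{thm:noise} and~\ref{thm:exact}.
Examples and the role of growth conditions are discussed in
Section~\ref{sec:disc}. Section~\ref{sec:proofs} contains the proofs.

\section{Stochastic algorithms under local assumptions}\label{sec:main}

Let $K_r$ be the closed ball of $\R^d$ with centre $0$ and radius $r$. A
\emph{field} is a Borel map $u\colon\R^d\to\R^d$ which is bounded on every ball.
An \emph{oracle} with mean $u$ is a measurable map $U$ together with a random
variable $Z$ such that $\E(U(x,Z))=u(x)$ for all $x$. A \emph{problem} is a class
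$\cC$ of fields together with a map $T$ from $\cC$ to a separable metric space
$(\cE,\dist)$. For instance, $T(u)$ may be the zero of $u$ or, when $u=\nabla V$,
the Gibbs measure $\pi_V\propto e^{-V(x)}dx$. No regularity is required of $\cC$
or $T$.

Let $(Z_n)_n$ be independent copies of $Z$ and let $\omega$ be an independent
random seed. An \emph{algorithm} is a sequence of measurable maps $(a_n,t_n)$,
which define the evaluation points, the observations and the estimates of $T(u)$
by
\begin{equation}\label{eq:algo}
  X_n=a_n(\omega,Y_1,\dots,Y_n),\qquad Y_{n+1}=U(X_n,Z_{n+1}),\qquad
  \hT_n=t_n(\omega,Y_1,\dots,Y_n).
\end{equation}

A \emph{routine} is an algorithm equipped with a stopping time, called its alarm.
A \emph{randomly truncated algorithm} is given by routines $\cA_1,\cA_2,\dots$,
where $\cA_j$ evaluates the oracle in $K_j$ only. We set $\sigma_0=1$. At time
$n+1$, one step of $\cA_{\sigma_n}$ is performed and its estimate is reported.
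Then
\begin{equation*}
  \begin{cases}
    \sigma_{n+1}=\sigma_n & \text{if the alarm is silent},\\
    \sigma_{n+1}=\sigma_n+1 & \text{if the alarm rings}.
  \end{cases}
\end{equation*}
The second case is a \emph{truncation}. All observations are then discarded, and
the next routine starts with a fresh seed.

\begin{rem}
In the algorithm of Chen and Zhu, the routine is \eqref{eq:rm} started from
$X_0$, and the alarm rings on leaving the current compact set. Their algorithm
also remembers the time $n$ through its gains, which we shall not need. Our
results hold for any sequence of compact sets exhausting $\R^d$, each contained
in the interior of the next, since such sets eventually contain any given ball.
\end{rem}

\subsection{Hypotheses}

We compare the following local and global hypotheses on the oracle.
\begin{enumerate}[label=\textbf{(A\arabic*)},series=hyp]
\item\label{A:loc} For every $q>0$, $\sup_{|x|\le q}\E|U(x,Z)|^2<\infty$.
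\item\label{A:glob} $\sup_{x\in\R^d}\E|U(x,Z)-u(x)|^2<\infty$.
\end{enumerate}
An oracle is \emph{admissible} if it satisfies \ref{A:loc} and its mean belongs
to $\cC$.

For a probability measure $\mu$ on $\R^d$ and an integer $k\ge1$, let
$\|u\|_k^2=\int_{K_k}|u|^2d\mu$. A subset $\cD$ of $\cC$ is a \emph{cell} if it
is closed in $\cC$ for one of these seminorms. In other words, there is a $k$
such that any $v\in\cC$ with $\inf_{u\in\cD}\|u-v\|_k=0$ belongs to $\cD$. The
next two hypotheses concern the problem and the rate.
\begin{enumerate}[resume*=hyp]
\item\label{A:cell} There is a probability measure $\mu$ such that, for every
  $\eps>0$, $\cC$ is a countable union of cells $\cD$ with
  $\operatorname{diam}T(\cD)\le\eps$.
\item\label{A:rate} The positive sequence $(r_n)_{n\ge1}$ is nonincreasing, tends
  to $0$, and $\sup_n r_n/r_{2n}<\infty$.
\end{enumerate}

\begin{rem}\emph{On the hypotheses.}
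\begin{enumerate}
\item Hypothesis \ref{A:loc} is the noise assumption of \citet{L08}. The bounds
  in \ref{A:loc} and \ref{A:glob} are not known to the algorithm.
\item Membership in a cell depends on the field in one ball only. Hence
  \ref{A:cell} implies that, for every $u\in\cC$ and $\eps>0$, there is a ball
  outside which $u$ can be modified within $\cC$ without moving $T(u)$ by more
  than $\eps$. This feature has no counterpart in the criterion of \citet{DP}.
\item Hypothesis \ref{A:rate} holds for $r_n=n^{-a}$ with $a>0$, and for
  logarithmic rates.
\end{enumerate}
\end{rem}

\subsection{Main results}

\paragraph{The solvable problems}

\begin{thm}\label{thm:char}
For any problem $(\cC,T)$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some algorithm satisfies $\hT_n\to T(u)$ in probability for every
  admissible oracle.
\item Some algorithm satisfies $\hT_n\to T(u)$ almost surely for every admissible
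  oracle.
\item For every $\eps>0$, there is a randomly truncated algorithm such that, for
  every admissible oracle, almost surely, $\sup_n\sigma_n<\infty$ and
  $\dist(\hT_n,T(u))\le\eps$ for all large $n$.
\item Hypothesis \ref{A:cell} holds.
\end{enumerate}
\end{thm}
We call such a problem \emph{solvable}.

\paragraph{Rates of convergence}

An algorithm \emph{has rate} $(r_n)_n$ if the sequence $\dist(\hT_n,T(u))/r_n$ is
tight for every admissible oracle. No uniformity in the oracle is required.

\begin{thm}\label{thm:rate}
Assume \ref{A:rate}. If some algorithm has rate $(r_n)_n$, then there is a
randomly truncated algorithm which has rate $(r_n)_n$ and satisfies
$\sup_n\sigma_n<\infty$ almost surely for every admissible oracle.
\end{thm}

\paragraph{Problems that no method can solve}

In the next theorem, the method receives much more information than in
\eqref{eq:algo}. A \emph{smooth model} for a potential $V$ is a random $C^\infty$
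function $F(\cdot,Z)$ with mean $V$ such that, on each ball, $F$ and each of its
derivatives are bounded by a deterministic constant. The oracle $U=\nabla_xF$
then satisfies \ref{A:loc}. An \emph{estimator} is a sequence $\hT_n$ of
measurable functions of a seed and of the entire functions
$F(\cdot,Z_1),\dots,F(\cdot,Z_n)$. This includes methods of any order and
penalized sample average approximations.

Let $V_0(x)=|x|^2/2$, and let $\cV$ be the set of $C^\infty$ potentials equal to
$V_0$ outside some compact set. Probability measures are equipped with the
Prokhorov distance.

\begin{thm}\label{thm:noise}
In each statement below, the estimator is assumed to converge in probability for
every smooth model of every potential in the class considered.
\begin{enumerate}[label=(\alph*)]
\item Suppose that it converges to the minimizer of every $V\in\cV$ having a
  unique minimizer. Then, for some smooth model of $V_0$,
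  $\limsup_n|\hT_n|=\infty$ a.s.
\item Suppose that it converges to $\pi_V$ for every $V\in\cV$. Then, for some
  smooth model of $V_0$, the sequence of measures $(\hT_n)_n$ is a.s.\ not tight.
\item Suppose that it converges to $\pi_V$ for every $C^\infty$ potential with
  $\nabla^2V\ge I$. Then, for any positive $r_n\to0$, there is a smooth model of
  $V_0$ for which $\limsup_n\dist(\hT_n,\pi_{V_0})/r_n=\infty$ a.s.
\item Let $d=2$. Suppose that it converges to the minimizer of every convex
  $C^\infty$ potential having a minimizer with positive definite Hessian. Then,
  for some smooth model of the convex potential $V_*(x)=\log(1+e^{-x_1})+x_2^2$,
  $\limsup_nV_*(\hT_n)=\infty$ a.s.
\end{enumerate}
\end{thm}

\paragraph{The case of exact evaluations}

Local regularity of the field meets the same obstruction as local bounds on the
noise. Consider the diffusion
\begin{equation}\label{eq:sde}
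  d\xi_t=-\nabla V(\xi_t)\,dt+\sqrt2\,dB_t,\qquad \xi_0=0.
\end{equation}
A \emph{scheme} is an algorithm of the form \eqref{eq:algo} in which $Y_{n+1}$
consists of the exact values at $X_n$ of the drift and of all its derivatives.

\begin{thm}\label{thm:exact}
Let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that a scheme converges in probability to $\pi_V$ for every
  $V\in\cV$. Then there is a $C^\infty$ potential with $\sup|V-V_0|\le\eps$ for
  which $(\hT_n)_n$ is a.s.\ not tight.
\item Let $d=1$. Suppose that a scheme converges in probability to $\E(\xi_1^2)$
  for every $V\in\cV$. Then there is a $C^\infty$ potential with
  $\sup|V-V_0|\le\eps$ for which $\limsup_n\hT_n=\infty$ a.s., although
  \eqref{eq:sde} does not explode and $\E(\xi_1^2)\le2e^{4\eps}$.
\end{enumerate}
\end{thm}

\begin{rem}
The potentials in $\cV$ have a globally Lipschitz and dissipative drift, so the
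assumption on the scheme is very mild. For the potentials on which it fails,
$\pi_V$ has Gaussian tails and satisfies a logarithmic Sobolev inequality
\citep{HS}. Two nearby tasks remain feasible for them. The Euler scheme
approximates the law of $\xi_1$ \citep{Gyo}, and the Metropolis algorithm, which
uses values of $V$ itself, approximates $\pi_V$ \citep{Tie}.
\end{rem}

\subsection{Discussion around Hypothesis \ref{A:cell} and growth conditions}
\label{sec:disc}

Hypothesis \ref{A:cell} is often easy to check.

\begin{cor}\label{cor:cont}
If the fields in $\cC$ are continuous and $T$ is continuous for locally uniform
convergence, then the problem is solvable.
\end{cor}

\begin{proof}
Let $\mu$ be the standard Gaussian measure. Consider the sets
$\{v\in\cC:\sup_{K_k}|v-g|\le\delta\}$, where $\delta>0$ is rational and $g$ is a
polynomial map with rational coefficients. They are cells, since the inequality
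passes to $L^2$ limits almost everywhere, and then everywhere by continuity.
There are countably many of them. By the Weierstrass theorem, every $u\in\cC$
lies in one on which $T$ has diameter at most $\eps$.
\end{proof}

The corollary covers the setting of \citet{L13}, where $u$ is continuous,
$(x-x^\star)\cdot u(x)>0$ for $x\ne x^\star$, and $T(u)=x^\star$. Indeed, a field
close to $u$ still points outwards on a small sphere around $x^\star$, so it
vanishes inside by Brouwer's theorem. For locally Lipschitz fields with exactly
one zero, no sign condition is needed. One takes the same $\mu$ and, as cells,
the sets of fields which are $L$-Lipschitz on $K_k$ and vanish in a given small
closed ball of $K_k$. On such a set, convergence for $\|\cdot\|_k$ is uniform on
$K_k$.

The corollary also covers $T(\nabla V)=\pi_V$ for convex $C^1$ potentials tending
to infinity. Let $\nabla V_i\to\nabla V$ locally uniformly, with $V_i(0)=V(0)=0$,
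and choose $R$ such that $V\ge2$ on the sphere of radius $R$. For large $i$,
convexity gives $V_i(x)\ge|x|/R$ outside $K_R$, and $\pi_{V_i}\to\pi_V$ by
dominated convergence.

Thus three regimes occur among classical problems. Root finding has a central
limit theorem under the hypotheses of \citet{L13}. Log-concave Gibbs measures can
be computed, but with no rate, by Theorem~\ref{thm:noise}(c). Global minimizers
and general Gibbs measures cannot be computed at all.

The last failure is due to the local nature of \ref{A:loc}, because the problems
in Theorem~\ref{thm:noise}(a) and (b) can be solved under \ref{A:glob}. To see
this, let $k(u)$ be the least integer $k\ge1$ such that $u(x)=x$ outside $K_k$.
At stage $m$, average $8^m$ evaluations at each of the first $m$ points of a
dense sequence $(x_l)_l$. By the Chebyshev inequality and the Borel--Cantelli
lemma, all the errors are eventually at most $2^{-m}$. Consider the least $k\ge1$
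such that the average at each of these points $x_l\notin K_k$ is within $2^{-m}$
of $x_l$. It is eventually equal to $k(u)$. On each class $\{k(u)\le k\}$, both
targets are continuous and Corollary~\ref{cor:cont} provides an algorithm. It
remains to run these algorithms in parallel and to report the one with the
estimated index.

One might look for assumptions lying between \ref{A:loc} and \ref{A:glob}. As far
as convergence is concerned, growth conditions offer none. Let $\cG$ be a
nonempty family of nondecreasing functions from $[0,\infty)$ to $[1,\infty)$. An
oracle \emph{has growth $\cG$} if $\E|U(x,Z)-u(x)|^2\le C\varphi(|x|)$ for some
$C<\infty$ and some $\varphi\in\cG$. The family is \emph{dominated} if one
nondecreasing function $\varphi_0\ge1$ satisfies $\sup\varphi/\varphi_0<\infty$
for all $\varphi\in\cG$.

\begin{prop}\label{prop:growth}
Consider the problems for which some algorithm converges a.s.\ for every
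admissible oracle with growth $\cG$. If $\cG$ is dominated, they are the same as
under \ref{A:glob}. Otherwise, they are the same as under \ref{A:loc}.
\end{prop}

\section{Proofs of Theorems \ref{thm:char} to \ref{thm:exact}}\label{sec:proofs}

We derive the results from four lemmas, which are proved in
Section~\ref{sec:lemproofs}, and from the two propositions of the appendix.

\subsection{Technical lemmas}

We identify an oracle with the kernel $Q$, where $Q_x$ is the law of $U(x,Z)$.
Every kernel arises in this way. An algorithm can be run with any kernel,
admissible or not.

Let $\cW$ be the countable set of polynomial maps $\R^d\to\R^d$ with rational
coefficients. A \emph{letter} is a pair $(w,p)$ with $w\in\cW$ and $p\in(0,1]$
rational. A \emph{word} is a nonempty finite sequence of letters. The set
$\Theta$ of infinite sequences of letters, with the product of the discrete
topologies, is completely metrizable. For $\theta=(w_j,p_j)_{j\ge1}\in\Theta$,
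let $Q^\theta_x$ be the law of
\begin{equation}\label{eq:distort}
  w_j(x)+\frac{\zeta}{p_j}\,\bigl(Y-w_j(x)\bigr)+G,\qquad
  j=\min\{i\ge1:x\in K_i\},
\end{equation}
where $Y\sim Q_x$, $\zeta$ is Bernoulli with parameter $p_j$, $G\sim\cN(0,I)$,
and these variables are independent. For a word $s$ of length $k$ and a field
$w$, let $Q^{s,w}_x$ be given by \eqref{eq:distort} for $x\in K_k$, and be equal
to $\cN(w(x),I)$ for $x\notin K_k$. We write $\P^\theta$ and $\P^{s,w}$ for
probabilities when a given algorithm is run with these kernels.

We shall use two immediate facts. First, if $Q$ is admissible with mean $u$, then
so are $Q^\theta$ and $Q^{s,u}$. Second, for a given $w$, the kernel $Q^{s,w}$
can be simulated by evaluating $Q$ in $K_k$ only.

\begin{lemma}\label{lem:lock}
Fix an algorithm and a kernel $Q$. The sets $B$ and $B_{m,n}$ below are Borel
subsets of $\cE$.
\begin{enumerate}[label=(\arabic*)]
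\item The map $\theta\mapsto\P^\theta(\hT_n\in B)$ is continuous.
\item If $\P^\theta(\hT_n\in B)\ge0.9$ for every $\theta$ extending a word $s$,
  then $\P^{s,w}(\hT_n\in B)\ge0.9$ for every field $w$.
\item Suppose that for every $\theta$ there is an integer $m$ with
  $\inf_n\P^\theta(\hT_n\in B_{m,n})\ge0.9$. Then there are $s$ and $m$ such that
  $\inf_n\P^{s,w}(\hT_n\in B_{m,n})\ge0.9$ for every field $w$.
\end{enumerate}
\end{lemma}

The next lemma builds truncated algorithms. A \emph{claim} of radius $k$ is a
countable family $(H_a,c_a,b_a)_a$. Here $c_a\in\R$ and $b_a\ge1$ are constants,
and $H_a$ is a real random variable simulated with a fixed number of evaluations
in $K_k$, which is integrable for every admissible oracle. For a given oracle,
the claim is \emph{true} if $\E(H_a)\ge c_a$ for all $a$. It is \emph{safe} if in
addition $\Var(H_a)\le b_a$ for all $a$.

\begin{lemma}\label{lem:claims}
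Consider countably many claims, each paired with an algorithm which evaluates the
oracle in the ball of that claim. There is a randomly truncated algorithm with
the following property. If at least one claim is safe for an admissible oracle,
then almost surely there are finitely many truncations, and the last routine is
attached to a true claim. The routine attached to a claim runs the paired
algorithm on every second step and reports its estimate.
\end{lemma}

The last two lemmas show that a remote modification of a potential can be
imitated for as long as we wish.

\begin{lemma}\label{lem:fake}
Let $V$ and $W_k$, $k\ge1$, be $C^\infty$ potentials with $W_k=V$ on $K_k$. Let
$O_k$ be Borel sets and $N_k$ be integers. Suppose that an estimator satisfies
$\P(\hT_n\in O_k)\to1$ for every $k$ and every smooth model of $W_k$. Then there
are a smooth model of $V$ and increasing sequences $(k_i)_i$ and $(n_i)_i$, with
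$n_i\ge N_{k_i}$, such that a.s.\ $\hT_{n_i}\in O_{k_i}$ for all large $i$.
\end{lemma}

\begin{lemma}\label{lem:saw}
Fix a scheme, Borel sets $O_k$ and $\eps>0$. Suppose that, for every $V\in\cV$
and all $k$ and $R$, some $W\in\cV$ equal to $V$ on $K_R$ satisfies
$\P_W(\hT_n\in O_k)\to1$. Then there are a $C^\infty$ potential $V$ with
$\sup|V-V_0|\le\eps$ and an increasing sequence $(n_i)_i$ such that $\P_V$-a.s.\
$\hT_{n_i}\in O_i$ for all large $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (ii) implies (i).

\medskip\noindent\emph{(i) implies (iv).} Run the algorithm of (i) with the
kernel $Q_x=\cN(0,I)$. Let $\mu_n$ be the law of $X_n$, and set
$\mu=\sum_{n\ge0}2^{-n-1}\mu_n$. For any kernel having Lebesgue densities, the
law of $(\omega,Y_1,\dots,Y_n)$ is absolutely continuous with respect to its law
in this run. The law of $X_n$ is then absolutely continuous with respect to
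$\mu$.

For $v\in\cC$, write $\P_v^{s,w}$ for $\P^{s,w}$ when $Q_x$ is the Dirac mass at
$v(x)$. Fix $\eps>0$. For a word $s$, an integer $m$ and a point $e$ of a
countable dense subset of $\cE$, let
\begin{equation*}
  \cD(s,m,e)=\Bigl\{v\in\cC:\ \P_v^{s,w}\bigl(\dist(\hT_n,e)\le\eps/2\bigr)\ge0.9
  \text{ for all $n\ge m$ and all fields $w$}\Bigr\}.
\end{equation*}
There are countably many such sets. We check that they satisfy \ref{A:cell}.

They cover $\cC$. Given $u\in\cC$, choose $e$ with $\dist(T(u),e)<\eps/2$. Let
$B_{m,n}$ be the closed ball with centre $e$ and radius $\eps/2$ if $n\ge m$, and
$\cE$ otherwise. By (i), Lemma~\ref{lem:lock}(3) applies to $Q_x=\delta_{u(x)}$.
It gives $u\in\cD(s,m,e)$ for some $s$ and $m$.

Their images have diameter at most $\eps$. If $v\in\cD(s,m,e)$, take $w=v$. The
resulting kernel is admissible with mean $v$, so (i) gives
$\dist(T(v),e)\le\eps/2$.

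They are cells. Let $k$ be the length of $s$. Suppose that $v_i\in\cD(s,m,e)$,
$v\in\cC$ and $\|v_i-v\|_k\to0$. Fix $n\ge m$ and $w$. The kernels associated
with $v_i$ and $v$ agree outside $K_k$. At $x\in K_k$, they differ only in a
Gaussian component of weight $p_j$, whose mean is shifted by
$(v_i(x)-v(x))/p_j$. Their total variation distance is thus at most
$1\wedge|v_i(x)-v(x)|$. This bound tends to $0$ in $\mu$-measure on $K_k$, hence
also in measure for the laws of $X_0,\dots,X_{n-1}$ under $\P_v^{s,w}$. By
Proposition~\ref{prop:tv}, the inequality defining $\cD(s,m,e)$ passes to $v$.

\medskip\noindent\emph{(iv) implies (iii).} Let $\cD$ be one of the nonempty
cells given by \ref{A:cell} for the accuracy $\eps$, closed for $\|\cdot\|_k$.
Let $S\ge1$ be an integer. Draw $X$ from $\mu$ and, if $X\in K_k$, evaluate the
oracle twice at $X$, with results $Y$ and $Y'$. For $g\in\cW$, set
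\begin{gather*}
  H_g=(Y-g(X))\cdot(Y'-g(X))\,\mathbf 1_{\{X\in K_k\}},\\
  c_g=\inf_{v\in\cD}\|v-g\|_k^2,\qquad
  b_g=\Bigl(2S+2\sup_{K_k}|g|^2\Bigr)^2.
\end{gather*}
Here and below, unused evaluations are spent at the origin. This defines a claim
for each pair $(\cD,S)$. We pair it with the algorithm which always reports a
fixed point of $T(\cD)$.

Since $Y$ and $Y'$ are independent given $X$, we have $\E(H_g)=\|u-g\|_k^2$. If
$u\in\cD$, the claim is therefore true. It is safe as soon as
$S\ge\sup_{K_k}\E|U(\cdot,Z)|^2$, for then $\E(H_g^2)\le b_g$. If $u\notin\cD$,
then $\delta=\inf_{v\in\cD}\|u-v\|_k>0$. As $\cW$ is dense in $L^2(K_k,\mu)$,
some $g$ satisfies $\|u-g\|_k<\delta/2$. For this $g$,
$\E(H_g)<\delta^2/4<c_g$, so the claim is false. Lemma~\ref{lem:claims} now
gives (iii).

\medskip\noindent\emph{(iii) implies (ii).} Run in parallel the algorithms for
$\eps=2^{-q}$, $q\ge1$, on a fixed schedule giving infinitely many steps to each.
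Let $\hT_n^q$ be their current estimates at time $n$, chosen arbitrarily before
their first step. Report $\hT_n^{q(n)}$, where $q(n)$ is the largest $q\le n$
such that
\begin{equation*}
  \dist(\hT_n^q,\hT_n^{q'})\le2^{1-q'}\quad\text{for all }q'\le q.
\end{equation*}
Fix $q_0$. Almost surely, for large $n$, $\dist(\hT_n^q,T(u))\le2^{-q}$ for all
$q\le q_0$. Then $q(n)\ge q_0$, and the reported estimate is within
$3\cdot2^{-q_0}$ of $T(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $S_n^{s,w}$ denote the estimate of the given algorithm after $n$ steps with
the kernel $Q^{s,w}$. For a word $s$ and an integer $C$, consider the claim that
\begin{equation}\label{eq:claim}
  \P\bigl(\dist(S_n^{s,0},\widetilde S_{n'}^{s,w})\le Cr_n\bigr)\ge\frac45
  \qquad\text{for all $w\in\cW$ and $1\le n\le n'$},
\end{equation}
where the tilde denotes an independent run. Its radius is the length of $s$. Its
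variables are indicators, so with $b_a=1$ it is safe whenever it is true. Fix an
admissible oracle $Q$ with mean $u$.

\medskip\noindent\emph{Step 1: some claim is true.} Let $B_{m,n}$ be the closed
ball with centre $T(u)$ and radius $mr_n$. Every $Q^\theta$ is admissible with
mean $u$, so tightness gives the assumption of Lemma~\ref{lem:lock}(3). We obtain
$s$ and $m$ such that $S_n^{s,w}\in B_{m,n}$ with probability at least $0.9$, for
all $n$ and $w$. Since $r_{n'}\le r_n$, \eqref{eq:claim} holds with $C=2m$.

\medskip\noindent\emph{Step 2: a true claim gives accurate estimates.} Assume
\eqref{eq:claim}. By the second part of Proposition~\ref{prop:tv}, it extends
from $w\in\cW$ to all fields, and in particular to $w=u$. The kernel $Q^{s,u}$ is
admissible with mean $u$, so $\widetilde S_{n'}^{s,u}\to T(u)$ in probability.
Letting $n'\to\infty$, we find
\begin{equation*}
  \P\bigl(\dist(S_n^{s,0},T(u))\le Cr_n\bigr)\ge\frac45\qquad\text{for all }n.
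\end{equation*}
We pair each claim $(s,C)$ with the algorithm that Proposition~\ref{prop:boost}
builds from $(S_n^{s,0})_n$ and $C$. When the claim is true, the error of this
algorithm divided by $r_n$ is tight.

\medskip\noindent\emph{Step 3: conclusion.} By Lemma~\ref{lem:claims} and Step 1,
we get a randomly truncated algorithm with a.s.\ finitely many truncations, whose
last routine is attached to a true claim. Given $\delta>0$, choose $J$ such that,
with probability at least $1-\delta$, the index $j$ and the starting time $t$ of
this routine are at most $J$. For each of the finitely many pairs $(j,t)$, the
paired algorithm runs on fresh samples, and it has made $\lfloor(n-t)/2\rfloor$
steps at time $n$. By \ref{A:rate}, $r_{\lfloor(n-t)/2\rfloor}=O(r_n)$. Step 2
and a union bound give a constant $M$ such that
$\limsup_n\P(\dist(\hT_n,T(u))>Mr_n)\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
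In each case we apply Lemma~\ref{lem:fake}, with $N_k=1$ unless otherwise stated.

(a) and (b). Let $\beta$ be a smooth function with values in $[0,1]$, compactly
supported outside $K_k$, and equal to $1$ near some point $a$. For $L>0$, the
potential
\begin{equation*}
  W_k(x)=(1-\beta(x))V_0(x)+\beta(x)\bigl(|x-a|^2-L\bigr)
\end{equation*}
belongs to $\cV$ and has $a$ as its only minimizer. For $L$ large, it also
satisfies $\pi_{W_k}(K_k)<1/2$. We take the open sets $O_k=\R^d\setminus K_k$ for
(a) and $O_k=\{\nu:\nu(K_k)<1/2\}$ for (b).

(c). Fix a smooth function $\chi$ on $\R$ which vanishes on $(-\infty,0]$, with
$\chi''>0$ on $(0,\infty)$ and $\chi'(1)=1$. The potential
$W_k(x)=V_0(x)+\chi(|x|-k)$ satisfies $\nabla^2W_k\ge I$, and
$\delta_k=\dist(\pi_{W_k},\pi_{V_0})$ is positive. We take
$O_k=\{\nu:\dist(\nu,\pi_{V_0})>\delta_k/2\}$, and $N_k$ such that
$r_n\le\delta_k/k$ for $n\ge N_k$.

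(d). Let $\ell(t)=\log(1+e^{-t})$. Cutting $\ell''$ off smoothly between $k$ and
$k+1$, we obtain a smooth convex function $\ell_k$. It equals $\ell$ on
$(-\infty,k]$ and has a constant slope $-c\in(-1,0)$ on $[k+1,\infty)$. Let
\begin{equation*}
  W_k(x)=\ell_k(x_1)+x_2^2+\chi\bigl(cx_1-2kx_2-ck-2k^2\bigr).
\end{equation*}
This potential is convex and equals $V_*$ on $K_k$. At the point
$(k+(4k^2+1)/c,\,k)$, the argument of $\chi$ is $1$, the gradient vanishes and
the Hessian is positive definite. We take $O_k=\{x:x_2>k-1\}$, a set on which
$V_*\ge(k-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We apply Lemma~\ref{lem:saw}. For (a), take $O_k=\{\nu:\nu(K_k)<1/2\}$ and
$W=V-L\beta$, where $\beta\ge0$ is a smooth bump supported outside $K_R\cup K_k$
and $L$ is large.

For (b), take $O_k=(k,\infty)$. Given $V\in\cV$ and $R>0$, let
$L\ge\max(3,\sup_{[R,R+2]}|V'|)$. Choose $W\in\cV$ such that
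\begin{equation*}
  W=V\text{ on }(-\infty,R],\qquad W'\le V'\text{ on }[R,R+2],\qquad
  W'=-L\text{ on }[R+1,R+2L].
\end{equation*}
Let $\tau$ be the hitting time of $R+2$ by the diffusion with potential $W$. By
comparison with the diffusion with potential $V$, $\P(\tau\le1/2)$ has a positive
lower bound independent of $L$. By the strong Markov property, the same holds for
the event
\begin{equation*}
  \Bigl\{\tau\le1/2,\quad\sup_{0\le t\le1}\sqrt2\,|B_{\tau+t}-B_\tau|<1\Bigr\}.
\end{equation*}
On this event, the diffusion stays in $[R+1,R+2L]$ from time $\tau$ to time $1$,
and $\xi_1\ge L/2$. Hence $\E(\xi_1^2)>k$ for $L$ large, and the lemma applies.

It remains to bound the moment when $\sup|V-V_0|\le\eps$. Let
$\Psi(x)=\int_0^xe^{V-V_0}$ and let $\mathcal Lf=f''-V'f'$ be the generator of
\eqref{eq:sde}. Then $\mathcal L\Psi=-x\Psi'$, so that
\begin{equation*}
  \mathcal L(\Psi^2)=-2x\Psi\Psi'+2(\Psi')^2\le2e^{2\eps},\qquad
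  \Psi(x)^2\ge e^{-2\eps}x^2.
\end{equation*}
It\^o's formula, stopped at the exit from large intervals, gives non-explosion
and $\E(\xi_1^2)\le2e^{4\eps}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Oracles satisfying \ref{A:glob} have growth $\cG$, and oracles with growth $\cG$
satisfy \ref{A:loc}. If $\varphi_0$ dominates $\cG$, averaging
$\lceil\varphi_0(|x|)\rceil$ evaluations at each requested point $x$ produces an
oracle satisfying \ref{A:glob}. This proves the first statement.

Suppose now that $\cG$ is not dominated, and that an algorithm converges for all
admissible oracles with growth $\cG$. We repeat the proof that (i) implies (iv).
The kernels used there to bound the diameters satisfy \ref{A:glob}, so only the
covering needs a new argument. Fix $u\in\cC$, $Q_x=\delta_{u(x)}$, and a closed
ball $B$ with $T(u)$ in its interior. By Lemma~\ref{lem:lock}(2), it is enough to
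find $s$ and $m$ such that $\P^\theta(\hT_n\in B)\ge0.9$ for all $n\ge m$ and all
$\theta$ extending $s$.

Assume that there are none, and write $|s|$ for the length of $s$. By
Lemma~\ref{lem:lock}(1), each word $s$ has a strict extension $s^+$ and a time
$n\ge|s|$ such that $\P^\theta(\hT_n\in B)<0.9$ for all $\theta$ extending $s^+$.
Let $o$ be the letter $(0,1)$, for which \eqref{eq:distort} has variance $d$.
Consider the words obtained from the one-letter word $o$ by repeatedly appending
$o$ or replacing $s$ by $s^+$. Only finitely many of them have length at most
$k$. Let $g(k)\ge1$ be a nondecreasing bound, over these words $s$, for the
variance of \eqref{eq:distort} on the ball of radius $|s^+|$ when the letters are
those of $s^+$.

Since $g(\lceil\cdot\rceil)$ does not dominate $\cG$, some $\varphi\in\cG$
satisfies $\varphi(k)\ge g(k)$ for infinitely many integers $k$. Build $\theta$
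from the word $o$ as follows: replace the current word $s$ by $s^+$ if
$\varphi(|s|)\ge g(|s|)$, and append $o$ otherwise. The letters added to $s$ act
only at points with $|x|>|s|$, so the variance of $Q_x^\theta$ is at most
$d\,\varphi(|x|)$. The first operation occurs infinitely often, so
$\P^\theta(\hT_n\in B)<0.9$ for infinitely many $n$. This contradicts the
convergence of the algorithm.
\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemproofs}

\subsubsection{Proof of Lemma \ref{lem:lock}}

(1) If $\theta$ and $\theta'$ share their first $k$ letters, the two kernels
agree on $K_k$. By Proposition~\ref{prop:tv}, the two probabilities differ by at
most $\sum_{i<n}\P^\theta(X_i\notin K_k)$, which tends to $0$ as $k\to\infty$.

(2) Let first $w\in\cW$, and let $\theta$ consist of $s$ followed by the letter
$(w,p)$ repeated forever. The kernels $Q^\theta$ and $Q^{s,w}$ are within total
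variation distance $p$ at every point. Hence $\P^{s,w}(\hT_n\in B)\ge0.9-np$, and
we let $p\to0$. The second part of Proposition~\ref{prop:tv} extends the
inequality to all fields.

(3) By (1), the sets $\{\theta:\inf_n\P^\theta(\hT_n\in B_{m,n})\ge0.9\}$,
$m\ge1$, are closed. They cover $\Theta$, so by Baire's theorem one of them has
nonempty interior. It then contains all the extensions of some word $s$, and we
apply (2) for each $n$. \qed

\subsubsection{Proof of Lemma \ref{lem:claims}}

Fix a claim, and let $(a(l))_{l\ge1}$ list each of its indices infinitely often.
The attached routine uses its even steps for the paired algorithm. Its odd steps
serve to carry out successive rounds. In round $l$, it averages
$\lceil2b_{a(l)}l^4\rceil$ independent copies of $H_{a(l)}$, and the alarm rings
if the average is less than $c_{a(l)}-1/l$.

If the claim is safe, the Chebyshev inequality bounds the probability of an alarm
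by $\sum_l1/(2l^2)=\pi^2/12<1$. If the claim is false, then $\E(H_a)<c_a$ for
some $a$. By the law of large numbers, the probability that round $l$ triggers
the alarm tends to $1$ along the rounds with $a(l)=a$. The alarm thus rings
almost surely.

Arrange the routines in a sequence $(\cA_j)_j$ in which each occurs infinitely
often, and in which a routine of radius $k$ occurs only at positions $j\ge k$.
Any gaps are filled with a routine which rings at once. Successive routines use
independent samples and seeds. Each time a given safe routine is started, it has
the same positive probability of running forever. The number of truncations is
therefore a.s.\ finite. Fillers and routines attached to false claims a.s.\ stop,
so none of them is the last one. \qed

\subsubsection{Proof of Lemma \ref{lem:fake}}

We use the models
\begin{equation*}
  F(x,Z)=V(x)+\sum_{k\ge1}Z^k\bigl(W_k(x)-V(x)\bigr),
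\end{equation*}
where the coordinates $Z^k$ of $Z$ are independent bounded real variables. On
each ball, the sum has finitely many nonzero terms. If all the coordinates are
centred, this is a smooth model of $V$. If $Z^k$ has mean $1$ and the others are
centred, it is a smooth model of $W_k$. The estimate $\hT_n$ is a fixed function
of the seed and of $Z_1,\dots,Z_n$.

Let $\lambda_k^a$ be the uniform law on $[a-2^k,a+2^k]$, so that
$\tv{\lambda_k^1-\lambda_k^0}=2^{-k-1}$. For $0<p\le2^{-k-1}$, let
\begin{equation*}
  \lambda_{k,p}=(1-p)\lambda_k^1+p\,\lambda_k^{1-1/p}.
\end{equation*}
This law is centred and has bounded support. In total variation, it is within $p$
of $\lambda_k^1$ and within $2^{-k}$ of $\lambda_k^0$.

We define $k_i$, $n_i$ and $p_i$ by induction, starting from $k_0=0$ and $n_0=1$.
Choose $k_i>k_{i-1}$ with $n_{i-1}2^{-k_i}\le2^{-i}$. Let $\Lambda_i$ be the
product law whose factor of index $k_j$ is $\lambda_{k_j,p_j}$ for $1\le j<i$,
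whose factor of index $k_i$ is $\lambda_{k_i}^1$, and whose other factors are the
$\lambda_k^0$. It defines a smooth model of $W_{k_i}$. We can therefore choose
$n_i>\max(n_{i-1},N_{k_i})$ such that
\begin{equation*}
  \P_{\Lambda_i}(\hT_{n_i}\notin O_{k_i})\le2^{-i}.
\end{equation*}
Finally, set $p_i=2^{-k_i-1}/n_i$.

Let $\Lambda$ be the product law with factor $\lambda_{k_j,p_j}$ at every index
$k_j$, $j\ge1$, and $\lambda_k^0$ elsewhere. It defines a smooth model of $V$.
The total variation distance between product laws is at most the sum of the
distances between their factors. Thus the laws of $(Z_1,\dots,Z_{n_i})$ under
$\Lambda$ and $\Lambda_i$ are within
\begin{equation*}
  n_ip_i+\sum_{j>i}n_i2^{-k_j}\le2^{-i}+\sum_{j>i}2^{-j}=2^{1-i}
\end{equation*}
of each other. Hence $\P_\Lambda(\hT_{n_i}\notin O_{k_i})\le3\cdot2^{-i}$, and
the Borel--Cantelli lemma concludes the proof. \qed

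\subsubsection{Proof of Lemma \ref{lem:saw}}

We construct potentials $V_i\in\cV$, radii $R_i$ and times $n_i$ by induction,
starting from $V_0$, $R_0=1$ and $n_0=1$. By assumption, there are $W_i\in\cV$,
equal to $V_{i-1}$ on $K_{R_{i-1}}$, and $n_i>n_{i-1}$ such that
\begin{equation*}
  \P_{W_i}(\hT_{n_i}\notin O_i)\le2^{-i}.
\end{equation*}
Let $\nu$ be the sum of the laws of $X_0,\dots,X_{n_i-1}$ under $\P_{W_i}$. It is
a finite measure. Set $h=W_i-V_{i-1}$ and $a=\eps2^{-i}$.

For each $l\in\mathbb Z$, choose a closed interval $J_l\subset(la,(l+1)a)$ of
positive length with $\nu(h\in J_l)\le2^{-i-|l|-2}$. This is possible because
$(la,(l+1)a)$ contains infinitely many disjoint intervals. Let $\beta_l\ge0$ be a
smooth function supported in $J_l$, with integral $a$, and set
\begin{equation*}
  \psi(t)=t-\int_0^t\sum_{l\in\mathbb Z}\beta_l(y)\,dy,\qquad J=\bigcup_lJ_l.
\end{equation*}
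The function $\psi$ is smooth, vanishes at the multiples of $a$, and satisfies
$|\psi|\le a$. Moreover, $\psi'=1$ outside the closed set $J$, and
$\nu(h\in J)\le2^{-i}$. We define
\begin{equation*}
  V_i=V_{i-1}+\psi\circ h.
\end{equation*}
Since $\psi(0)=0$, $V_i$ belongs to $\cV$ and equals $V_{i-1}$ on $K_{R_{i-1}}$.
It satisfies $|V_i-V_{i-1}|\le\eps2^{-i}$, while $\nabla V_i=\nabla W_i$ on the
open set $\{h\notin J\}$. To complete the step, choose $R_i>R_{i-1}+1$ with
$\nu(|x|\ge R_i)\le2^{-i}$.

The limit $V=\lim_iV_i$ equals $V_i$ on $K_{R_i}$. It is therefore smooth, and
$\sup|V-V_0|\le\eps$. With the notation of step $i$, $\nabla V=\nabla W_i$ on the
open set $\{h\notin J,\ |x|<R_i\}$, whose complement has $\nu$-measure at most
$2^{1-i}$. Run the scheme on $V$ and on $W_i$ with the same seed. If the first
$n_i$ evaluation points of the second run lie in this open set, the two runs
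receive the same observations up to time $n_i$. Hence
$\P_V(\hT_{n_i}\notin O_i)\le3\cdot2^{-i}$, and the Borel--Cantelli lemma
concludes the proof. \qed

\section{Conclusion}

We have characterized the problems which can be solved when the variance is only
locally bounded. Random truncations solve all of them, and they lose nothing in
the order of convergence for rates satisfying \ref{A:rate}. For global
minimization, Gibbs measures and moments of diffusions, some information about
the behaviour at infinity is necessary, whatever the method.

These results describe what is possible and do not provide efficient procedures.
The routines built here are much more expensive than the recursion of Chen and
Zhu, and Theorem~\ref{thm:rate} makes no statement about constants or limit laws.
The counterexamples depend on the method they defeat. In the noisy problems (a)
and (b) of Theorem~\ref{thm:noise}, Section~\ref{sec:disc} shows that this is
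unavoidable.

\appendix
\section{Two auxiliary results}

We use the convention $\tv{P-P'}=\sup_B|P(B)-P'(B)|$, for which
$\tv{\cN(a,I)-\cN(a',I)}\le1\wedge|a-a'|$.

\begin{prop}\label{prop:tv}
Fix an algorithm, a time $n$ and two kernels $Q$ and $Q'$. Let $\nu$ be the sum
of the laws of $X_0,\dots,X_{n-1}$ under $Q$. The laws of $\hT_n$ under $Q$ and
$Q'$ are within total variation distance
\begin{equation*}
  \int\tv{Q_x-Q'_x}\nu(dx).
\end{equation*}
Consequently, for every word $s$ and every field $w$, the law of $\hT_n$ under
$Q^{s,w}$ is a limit in total variation of its laws under kernels $Q^{s,w'}$ with
$w'\in\cW$.
\end{prop}

\begin{proof}
Let $P_i$ be the law of $(\omega,Y_1,\dots,Y_n)$ when the first $i$ evaluations
use $Q$ and the others use $Q'$. The laws $P_i$ and $P_{i+1}$ differ only in the
kernel used at $X_i$. Their distance is thus at most the expectation under $Q$ of
$\tv{Q_{X_i}-Q'_{X_i}}$. Summing over $i<n$ gives the first statement.

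Applied to $Q^{s,w}$ and $Q^{s,w'}$, it gives the bound
$\int1\wedge|w-w'|\,d\nu$, where the finite measure $\nu$ does not depend on
$w'$. By the theorems of Lusin and Weierstrass, this integral can be made
arbitrarily small with $w'\in\cW$.
\end{proof}

The second result combines the metric median of \citet{NY} with the selection
rule of \citet{Lep}.

\begin{prop}\label{prop:boost}
Assume \ref{A:rate} and let $C>0$. Suppose that, for each $n$, a random variable
$S_n\in\cE$ can be simulated with $n$ evaluations in $K_k$. There is an algorithm
evaluating the oracle in $K_k$ with the following property. Whenever a point
$t\in\cE$ satisfies $\P(\dist(S_n,t)\le Cr_n)\ge4/5$ for all $n$, the sequence
$\dist(\hT_n,t)/r_n$ is tight.
\end{prop}

\begin{proof}
Let $n\ge4$ be a power of $2$. For each $l\ge1$ with $4^l\le n$, set
$n_l=4^{-l}n$ and simulate $l$ independent copies of $S_{n_l}$. This takes at
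most $n\sum_ll4^{-l}\le n$ evaluations. Let $M_l$ be the first copy lying within
$2Cr_{n_l}$ of more than half of the $l$ copies, or the first copy if there is
none.

By Hoeffding's inequality, with probability at least $1-e^{-l/6}$, more than half
of the copies are within $Cr_{n_l}$ of $t$. Each of these copies then satisfies
the condition defining $M_l$, and $M_l$ is within $2Cr_{n_l}$ of one of them.
Hence
\begin{equation}\label{eq:median}
  \dist(M_l,t)\le\rho_l:=3Cr_{n_l}.
\end{equation}
Note that $\rho_l$ is nondecreasing in $l$. We select $M_{\hat l}$, where
$\hat l$ is the least $l$ such that $\dist(M_l,M_{l'})\le2\rho_{l'}$ for all
$l'>l$.

Fix $l_0$ and let $n\ge4^{l_0}$. With probability at least
$1-\sum_{l\ge l_0}e^{-l/6}$, \eqref{eq:median} holds for all $l\ge l_0$. In that
case $\hat l\le l_0$, and
\begin{equation*}
  \dist(M_{\hat l},t)\le3\rho_{l_0}
  \le9C\Bigl(\sup_m r_m/r_{2m}\Bigr)^{2l_0}r_n.
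\end{equation*}
This proves tightness along the powers of $2$. The algorithm performs this
computation for $n=4,8,16,\dots$ in turn, using exactly $n$ steps each time, and
reports the last completed result. At any time $N\ge4$, that result corresponds
to some $n\ge N/4$, and $r_n=O(r_N)$ by \ref{A:rate}.
\end{proof}

\end{document}
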